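\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\pos}[1]{[#1]_+}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\s}{\mathbf s}
\newcommand{\opt}{\mathbf o}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\W}{\mathbf W}
\newcommand{\cL}{\mathcal L}

\title{The Exact Oracle Threshold for Orthant-Submodular Maximization\\ under a Matroid and Multiple Knapsacks,\\ for Every Sufficiently Large Number of Labels}
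\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-submodular function is orthant submodular and pairwise monotone. We drop pairwise monotonicity and determine the optimal approximation ratio for every $k\ge k_0$, where $k_0$ is a large absolute constant. For nonnegative orthant-submodular functions with $k$ labels, this ratio is
\[
\gamma_k=\left(\frac{k}{4k-4}\right)^{\frac{4k-4}{3k-4}}.
\]
For $k\ge k_0$, a randomized algorithm attains $\gamma_k-\varepsilon$ under a matroid constraint on the support together with $d$ knapsack constraints whose costs may depend on the label. It uses polynomially many value queries for fixed $d$ and $\varepsilon$. Conversely, for every fixed $k\ge2$, the ratio $\gamma_k+\varepsilon$ requires exponentially many queries, even without constraints. For $2\le k<k_0$ we obtain only the bounds $\gamma_{k_0}$ and $\gamma_k$ on the threshold. The analysis uses a Bellman potential whose comparison point holds about half of each optimum element. The exact amount depends on the element's label and on a learned estimate of the optimum.
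\end{abstract}

\section{Introduction}\label{sec:intro}
In a labeling problem, each element is either left out or given one of $k$ labels. The theory of $k$-submodular maximization makes two assumptions on the objective~\cite{wz}. \emph{Orthant submodularity} says that marginal gains diminish as a labeling is extended. \emph{Pairwise monotonicity} says that the marginals of any two labels of an element have a nonnegative sum. The second assumption excludes any situation in which an element is harmful under two of its labels, such as a transmitter that causes interference on every channel.

Pairwise monotonicity is central to the known guarantees. It underlies the unconstrained threshold $k/(2k-1)$ for $k\ge5$~\cite{aggarwal,chen}. It also underlies the $(1/2-\varepsilon)$-approximation of Chen, Gao, Jiang, and Yang~\cite{cgjy} for multiple knapsacks with label-independent costs. Ward and \v Zivn\'y~\cite{wz} studied weaker forms of the assumption, and their ratios tend to zero as it is relaxed. We ask what diminishing returns and nonnegativity guarantee by themselves. Put
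\begin{equation}\label{eq:gamma}
m=4-\frac4k,\qquad \gamma_k=m^{-m/(m-1)}.
\end{equation}
The sequence $\gamma_k$ decreases from $\gamma_2=1/4$ to the limit $4^{-4/3}=0.1574\ldots$.

\begin{theorem}[Main result, informal]\label{thm:informal}
There is an absolute constant $k_0$ with the following property. For every $k\ge k_0$, the value-oracle threshold for maximizing a nonnegative orthant-submodular function with $k$ labels is exactly $\gamma_k$. The threshold is the same without constraints as it is under a support matroid together with any fixed number of knapsacks with label-dependent costs.
\end{theorem}

Thus these constraints cost nothing in the ratio. For fixed $k$ they include the total and individual size constraints of Ohsaka and Yoshida~\cite{oy}. Theorems~\ref{thm:main} and~\ref{thm:hard} state the two directions precisely, and Table~\ref{tab:results} compares them with earlier results.

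The oracle bound $\gamma_k$ holds for all $k\ge2$. The matching algorithm is proved only for $k\ge k_0$, and our proof gives a very large $k_0$. For smaller $k$, adding inert labels gives $\gamma_{k_0}-\varepsilon$, and we do not determine the threshold. Unlike the algorithm of~\cite{cgjy}, ours uses the multilinear extension and rounding.

\begin{table}[tb]
\centering\small
\caption{Selected results for nonnegative orthant-submodular objectives with $k$ labels.}\label{tab:results}
\begin{tabularx}{\textwidth}{@{}lXll@{}}
\toprule
Further assumption & Constraint & Ratio & Matching bound\\
\midrule
Pairwise monotone, $k\ge5$ & None & $\frac{k}{2k-1}-\varepsilon$ \cite{aggarwal} & \cite{chen}\\[3pt]
Pairwise monotone & $d$ knapsacks, label-independent costs & $\frac12-\varepsilon$ \cite{cgjy} & $k=2$ \cite{wz}; $k\to\infty$ \cite{ity}\\[3pt]
$r$-wise monotone & None & $\frac1{1+r}$ \cite{wz} & \\[3pt]
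$k$-wise monotone & None & $\frac1{1+\sqrt{k/2}}$ \cite{wz} & \\[6pt]
Only $k\ge k_0$ & Matroid and $d$ knapsacks, label-dependent costs & $\gamma_k-\varepsilon$ (\textbf{this work}) & \textbf{this work}\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Technical overview}
As in~\cite{ccgjwy,cgjy}, the potential combines the current value with the value of a comparison solution that moves away from the optimum. In those papers, pairwise monotonicity limits the damage caused by a wrong label. Here only nonnegativity is available. It limits the damage of a step only if the comparison solution has room to take many more steps in the same direction. We therefore let the comparison solution hold about half of the remaining mass of each optimum element and leave the other half empty.

The algorithm maintains a fractional estimate $\bt$ of the optimum and raises each label at a rate determined by $\bt$. We choose the rates so that every gradient term in the potential is a multiple of a coordinate of $\bt-\one_{\opt}$. Online gradient ascent then makes these terms negligible on average. If $\bt$ is uniform on an element, a $1/k$ fraction of the added mass carries the optimum label and needs no room. This saving is the source of the dependence of $\gamma_k$ on $k$.

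The main difficulty is a nonuniform estimate. All inequalities are tight at the uniform estimate, and a label of weight below $1/k$ saves less room. We let rare labels hold less and frequent labels hold more, following an exact solution of the linearized conditions. The second-order terms of this solution are favorable. However, for a very frequent label it would require the comparison solution to regain optimum mass at the start, which our inequalities cannot account for. We cap such labels for a short time and repay the resulting deficit from the second-order terms.

The hard instance depends only on the numbers of correct and incorrect labels. It is designed around the equality cases of the same analysis.

\subsection{Related work}
\paragraph{$k$-submodular maximization and its relaxations.}
Ward and \v Zivn\'y~\cite{wz} characterized $k$-submodularity by the two assumptions above. They also introduced $r$-wise monotonicity, which requires any $r$ marginals of an element to have a nonnegative sum. Their results in Table~\ref{tab:results} are the closest predecessors of ours. Iwata, Tanigawa, and Yoshida~\cite{ity} obtained $1/2$ for $k$-submodular functions and $k/(2k-1)$ for monotone ones. Aggarwal~\cite{aggarwal} approached the latter ratio for non-monotone functions with $k\ge5$, and Chen~\cite{chen} proved it optimal. Constrained non-monotone results include~\cite{ccgjwy,cgjy,aggarwal,wwy}; all assume pairwise monotonicity.

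\paragraph{Relation to earlier analyses.}
Moving comparison solutions go back to double greedy~\cite{bfns}. The Bellman viewpoint is taken from~\cite{ccgjwy,cgjy}. Paying for large optimum elements with the surplus of an enumerated prefix follows~\cite{cgjy}; see also~\cite{kst}. Turning an affine comparison inequality into an algorithm by online learning follows recent work on DR-submodular maximization~\cite{al,ad,cglsz}. Our oracle bound uses the hidden-labeling method of~\cite{fmv,ity}. The first two of the four pieces of our kernel have the same form as Chen's kernel~\cite{chen}, which derives from a function of Burkholder.

\paragraph{Ordinary submodular maximization.}
For one label, the unconstrained threshold is $1/2$~\cite{fmv,bfns}. Under a matroid or a fixed number of knapsacks it is a variational constant $\chi\ge2\sqrt3-3$~\cite{ad,cglsz}. Labelings are the independent sets of a partition matroid on element--label pairs. Those algorithms nevertheless do not apply here, because they need a nonnegative submodular function on \emph{all} sets of pairs. Since $\gamma_k<\chi$, this difference changes the threshold.

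\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:core} reduces the analysis to a scheduling problem for a single element, which Section~\ref{sec:schedule} solves. Section~\ref{sec:alg} gives the algorithm and its query bound, and Section~\ref{sec:hard} gives the oracle bound. The appendices contain two calculus verifications.

\section{Preliminaries}\label{sec:prelim}
Let $|V|=n$. A labeling $\s\in(k+1)^V$ assigns $\s(e)\in\{0\}\cup[k]$ to each $e\in V$, and $\supp(\s)$ is the set of elements with nonzero labels. Write $\s\preceq\s'$ if $\s'$ agrees with $\s$ on $\supp(\s)$, and write $\s\sqcup\s'$ for the union of labelings with disjoint supports. For $e\notin\supp(\s)$, let $\Delta_{e,i}f(\s)$ be the change in $f$ when $e$ receives label $i$. The objective $f:(k+1)^V\to\R_{\ge0}$ is given by a value oracle and is \emph{orthant submodular}:
\begin{equation}\label{eq:orthant}
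\Delta_{e,i}f(\s)\ge\Delta_{e,i}f(\s')\qquad(\s\preceq\s',\ e\notin\supp(\s'),\ i\in[k]).
\end{equation}

The constraints consist of a matroid $\mathcal M$ on $V$ and $d\ge0$ knapsacks with costs $c_j(e,i)\ge0$ and budgets $B_j\ge0$. A labeling is feasible if its support is independent and $\sum_{e\in\supp(\s)}c_j(e,\s(e))\le B_j$ for all $j\in[d]$. The best feasible value is $\OPT$. We write $\pos a=\max\{a,0\}$, and a dot denotes differentiation in time. Statements involving time derivatives are meant almost everywhere.

\subsection{The multilinear extension}
For $\x\in\R_{\ge0}^{V\times[k]}$ put $|\x_e|=\sum_ix_{e,i}$, and let $\mathcal D=\{\x\ge0:|\x_e|\le1\text{ for all }e\}$. Write $X\sim\x$ if each $e$ independently receives label $i$ with probability $x_{e,i}$. Let $F(\x)=\E f(X)$, and let $\one_{\s}\in\mathcal D$ be the indicator vector of $\s$. Then
\[
\partial_{e,i}F(\x)=\E\,\Delta_{e,i}f(X-e),
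\]
where $X-e$ resets the label of $e$ to zero.

\begin{lemma}[Gradient bounds]\label{lem:grad}
If $\x\le\z$ in $\mathcal D$, then
\[
\nabla F(\z)\le\nabla F(\x),\qquad
\langle\nabla F(\x),\z-\x\rangle\ge F(\z)-F(\x)\ge-F(\x).
\]
Moreover, $F(\tfrac12\one_{\s})\ge\tfrac12(f(\s)+f(\zero))$ for every labeling $\s$.
\end{lemma}
\begin{proof}
Couple $X\sim\x$ and $Z\sim\z$ so that $X\preceq Z$. Then~\eqref{eq:orthant} gives the first inequality. Hence $F$ is concave along nonnegative directions. Together with $F\ge0$, this gives the other statements.
\end{proof}

We also use the following properties of randomized pipage rounding. They are proved in~\cite{cvz} and in~\cite[arXiv version, Lemma B.3]{vondrak}.

\begin{lemma}[Pipage rounding]\label{lem:pipage}
Let $\mathbf p$ lie in the independence polytope of a matroid. One can sample an independent set $S$, without any objective queries, with two properties. First, $\Pr[I\subseteq S]\le\prod_{e\in I}p_e$ for every set $I$. Second, for every nonnegative submodular set function $\bar f$, the mean $\E\bar f(S)$ is at least the multilinear extension of $\bar f$ at $\mathbf p$.
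\end{lemma}

\section{A Bellman potential with partial holding}\label{sec:core}
\subsection{The coefficients}
With $m$ as in~\eqref{eq:gamma}, let $\mu=m/2=2-2/k$ and $T=(\ln m)/(m-1)$. For $0\le t\le T$, define
\[
A(t)=\frac{(m-2)e^{t-T}+e^{m(t-T)}}{m-1},\qquad
\Lambda(t)=\frac{2\,(e^{t-T}-e^{m(t-T)})}{m-1}.
\]
These will weight the current value and the comparison value. Direct calculation gives $0<A\le1$, $\Lambda\ge0$, and
\begin{equation}\label{eq:coeff}
\dot A=2A-(\mu-1)\Lambda,\quad \dot\Lambda=\mu\Lambda-\dot A,\quad
A(T)=1,\quad\Lambda(T)=0,\quad\Lambda(0)=2\gamma_k.
\end{equation}
Put $\lambda=\Lambda/A$ and $\kappa=\dot A/A=2-(\mu-1)\lambda$. The function $\lambda$ decreases from $2/(m-1)$ to $0$, and $\dot\lambda=\mu\lambda-\kappa(1+\lambda)$. As $k\to\infty$, we have $\lambda(0)\to2/3$ and $T\to(\ln4)/3=0.462\ldots$. Until Section~\ref{sec:hard}, assume that $k\ge8$ is large enough that
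\begin{equation}\label{eq:ranges}
0\le\lambda\le0.7,\qquad 1.3\le\kappa\le2,\qquad -4\le\dot\lambda\le0,\qquad T+\lambda(0)/2\le0.9.
\end{equation}
For a Lipschitz function $a(t)$, write
\[
\cL a=(\kappa+\lambda)a-\lambda\dot a=2(1+\lambda/k)\,a-\lambda\dot a.
\]

\subsection{Holding schedules}
Consider one element with an estimate $\theta\in\R_{\ge0}^k$ of its optimum label. If its true optimum label is $i$, the comparison point will hold extra mass $e^{-t}\alpha_i(t)$ on label $i$. We consider Lipschitz functions $\alpha_1,\dots,\alpha_k$ on $[0,T]$ satisfying
\begin{equation}\label{eq:basic}
\alpha_i(0)=\tfrac12,\qquad \tfrac15\le\alpha_i\le1,\qquad \alpha_i-\dot\alpha_i\ge\tfrac18.
\end{equation}
They determine the rates $q_i$ at which labels are added, through the equations
\begin{equation}\label{eq:rates}
q_i=\theta_iL_i,\qquad L_i=\kappa\alpha_i+\lambda\rho_i=\cL\alpha_i-\lambda u_i,\qquad
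\rho_i=\alpha_i-\dot\alpha_i-u_i,\qquad u_i=\min\{q_i,\tfrac18\}.
\end{equation}
Here $u_i$ is the rate at which held mass is replaced by selected mass of the same label, and $\rho_i$ is the rate at which it is deleted. By~\eqref{eq:ranges} and~\eqref{eq:basic}, $\rho_i\ge0$ and $L_i\ge1/4$. The quantity $\theta_iL_i$ is continuous and nonincreasing in $q_i$, so~\eqref{eq:rates} has a unique solution $q_i\ge0$. For fixed $\alpha_i$, this solution is nondecreasing in $\theta_i$. Put $Q=\sum_iq_i$.

\begin{definition}\label{def:schedule}
Functions satisfying~\eqref{eq:basic} form a \emph{schedule for $\theta$} if
\begin{equation}\label{eq:room}
Q\le1,\qquad Q-u_i\le\mu(1-\alpha_i)\quad(i\in[k]).
\end{equation}
\end{definition}

For the uniform distribution, $\alpha_i\equiv1/2$ gives $q_i=u_i=1/k$, and all inequalities in~\eqref{eq:room} are equalities. The next proposition is the main technical result. It says that no other estimate is harder than the uniform one.

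\begin{proposition}[Existence of schedules]\label{prop:schedule}
There is an absolute constant $k_0$ such that, for $k\ge k_0$, every $\theta\in\R_{\ge0}^k$ with $\sum_i\theta_i<1$ has a schedule.
\end{proposition}
Section~\ref{sec:schedule} gives an explicit construction.

\subsection{The comparison inequality}
Let $\bt\in\mathcal D$, and fix a schedule for each row $\bt_e$. Define
\begin{equation}\label{eq:path}
x_{e,i}(t)=\int_0^te^{-t'}q_{e,i}(t')\,dt',\qquad
W_{e,i}=\int_0^TA(t)e^{-t}L_{e,i}(t)\,\partial_{e,i}F(\x(t))\,dt.
\end{equation}
Since $Q\le1$, we have $|\x_e(t)|\le1-e^{-t}$. Neither $\x$ nor $\W$ depends on the optimum.

\begin{proposition}[Bellman comparison]\label{prop:comparison}
We have $\int_0^Te^{-t}L_{e,i}\,dt\le0.9$, and hence $\x(T)\le0.9\,\bt$. For every labeling $\opt$,
\[
F(\x(T))+\langle\W,\one_{\opt}-\bt\rangle\ge\gamma_k\bigl(f(\opt)+f(\zero)\bigr).
\]
\end{proposition}
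\begin{proof}
By~\eqref{eq:basic}, the function $a=e^{-t}\alpha_{e,i}$ is positive and decreases from $1/2$. Also $e^{-t}L_{e,i}\le2a-\lambda(0)\dot a$. The integral is therefore at most $T+\lambda(0)/2\le0.9$.

For $e\in\supp(\opt)$, abbreviate $\alpha_e=\alpha_{e,\opt(e)}$, and likewise $u_e$ and $\rho_e$. Let $\one_e$ be the unit vector of the pair $(e,\opt(e))$. Sums over $e$ alone range over $\supp(\opt)$. Define the comparison point
\[
\z=\x+e^{-t}\sum_e\alpha_e\one_e.
\]
By~\eqref{eq:rates},
\[
\dot\z=\mathbf v-e^{-t}\sum_e\rho_e\one_e,\qquad\text{where}\quad
\mathbf v=e^{-t}\Bigl(\mathbf q-\sum_eu_e\one_e\Bigr)\ge0.
\]
For $e\in\supp(\opt)$, condition~\eqref{eq:room} gives $|\mathbf v_e|/\mu\le e^{-t}(1-\alpha_e)\le1-|\z_e|$. For every other element, $|\mathbf v_e|/\mu\le e^{-t}\le1-|\z_e|$. Thus both $\z$ and $\z+\mathbf v/\mu$ lie in $\mathcal D$.

Write $\mathbf g=\nabla F(\x(t))$ and $g_e=g_{e,\opt(e)}$. Apply Lemma~\ref{lem:grad} to the pairs $\z\le\z+\mathbf v/\mu$ and $\x\le\z$. Since $\rho_e\ge0$, we obtain
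\[
\frac{d}{dt}F(\z)\ge-\mu F(\z)-e^{-t}\sum_e\rho_eg_e,\qquad
F(\z)-F(\x)\le e^{-t}\sum_e\alpha_eg_e.
\]
Now let $\Psi=AF(\x)+\Lambda F(\z)$. Using $\dot\Lambda=\mu\Lambda-\dot A$ and $\dot A\ge0$,
\begin{align*}
\dot\Psi&\ge Ae^{-t}\langle\mathbf g,\mathbf q\rangle-\dot A\,\bigl(F(\z)-F(\x)\bigr)-\Lambda e^{-t}\sum_e\rho_eg_e\\
&\ge Ae^{-t}\Bigl(\langle\mathbf g,\mathbf q\rangle-\sum_e(\kappa\alpha_e+\lambda\rho_e)g_e\Bigr)
=Ae^{-t}\sum_{e,i}L_{e,i}\,g_{e,i}\,(\bt-\one_{\opt})_{e,i}.
\end{align*}
No sign condition on $\mathbf g$ was used. Integration gives $\Psi(T)-\Psi(0)\ge\langle\W,\bt-\one_{\opt}\rangle$. Finally, $\Psi(T)=F(\x(T))$, while $\Psi(0)\ge2\gamma_kF(\frac12\one_{\opt})\ge\gamma_k(f(\opt)+f(\zero))$.
\end{proof}

\section{Constructing the schedules}\label{sec:schedule}
This section proves Proposition~\ref{prop:schedule}. Both $Q$ and $Q-u_i=\sum_{j\ne i}q_j+\pos{q_i-1/8}$ are nondecreasing in the rates. A schedule for $\theta$ is therefore also a schedule for every smaller nonnegative vector. After distributing the missing mass equally among the labels, we may assume
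\[
\theta_i>0\quad(i\in[k]),\qquad\sum_i\theta_i=1.
\]
Put $\delta_i=\theta_i-1/k$, $\sigma=\sum_i\pos{\delta_i}^2$, and $\tau=k^{-1/2}$. Asymptotic notation refers to $k\to\infty$ and is uniform in $\theta$, $i$, and $t$.

\subsection{The construction}
The leading term of the schedule is $\alpha_i=\frac12+\omega\delta_i/(k\theta_i)$, where $\omega$ is the following function.

\begin{lemma}[The ramp]\label{lem:ramp}
There is a Lipschitz function $\omega:[0,T]\to[0,1]$ with $\omega(0)=0$ and
\[
\cL\omega=k\bigl(\mu(1+\lambda/k)\,\omega-1\bigr),\qquad
0\le\dot\omega\le\tfrac32ke^{-kt}+1,\qquad \omega\ge\tfrac12(1-e^{-2kt}).
\]
\end{lemma}
Appendix~\ref{app:ramp} gives the proof. We make three corrections to the leading term.

\paragraph{A temporary cap for frequent labels.}
Let $\zeta$ be the least nonnegative root of the continuous function
\[
\Phi(z)=\sum_i\min\{\delta_i+z,\theta_i/20\}=kz-\sum_i\pos{\delta_i+z-\theta_i/20}.
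\]
It exists because $\Phi(0)\le0<\Phi(1/k)$. We claim that
\begin{equation}\label{eq:zeta}
\zeta\le\min\{1/k,\,1600\,\sigma\}.
\end{equation}
This is clear if $1600\sigma\ge1/k$. Otherwise take $z=40\sigma<1/(40k)$. Any index with $\delta_i+z>\theta_i/20$ has $\delta_i>1/(40k)$, and it contributes at most $\delta_i\le40k\delta_i^2$ to the last sum. Hence $\Phi(z)\ge kz-40k\sigma=0$, and $\zeta\le z$.

Define
\[
\beta_i^0=\min\{\delta_i+\zeta,\theta_i/20\},\qquad
\beta_i(t)=\beta_i^0+\min\{1,t/\tau\}(\delta_i-\beta_i^0),\qquad
p_i(t)=\frac{\omega\beta_i}{k\theta_i}.
\]
Since $\sum_i\beta_i=0$, we have $\sum_i\theta_ip_i=0$. Moreover, $\beta_i/\theta_i\le\min\{1,\frac1{20}+t/\tau\}$ and $\dot\beta_i\le\theta_i/\tau$. Lemma~\ref{lem:ramp} and $te^{-kt}\le1/k$ give
\begin{equation}\label{eq:p}
p_i\le1/k,\qquad\dot p_i\le\tfrac3{40}+O\bigl(1/(k\tau)\bigr).
\end{equation}

\paragraph{A floor for rare labels.}
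We truncate $p_i$ at $-1/4$ and subtract the resulting mean
\[
\xi(t)=\sum_i\theta_i\max\{p_i,-\tfrac14\}=\sum_i\theta_i\pos{-\tfrac14-p_i}\in[0,1/k].
\]
If $p_i(t)<0$, then $\delta_i<0$. In that case $\beta_i^0\ge\delta_i$, so $\dot\beta_i\le0$ and $\dot p_i(t)\le0$. Hence $\xi$ is nondecreasing.

\paragraph{A common offset.}
Let $\varphi(t)=60\zeta t$ on $[0,\tau]$. Let it decrease linearly to zero on $[\tau,\tau+\sqrt\tau]$ and vanish afterwards. The schedule is
\begin{equation}\label{eq:alpha}
\alpha_i=\tfrac12+\max\{p_i,-\tfrac14\}-\xi+\varphi.
\end{equation}
We have $\alpha_i(0)=1/2$. By~\eqref{eq:zeta} and~\eqref{eq:p},
\[
\tfrac14-\tfrac1k\le\alpha_i\le\tfrac12+O(1/k),\qquad\dot\alpha_i\le\tfrac3{40}+o(1).
\]
Thus~\eqref{eq:basic} holds for large $k$. It remains to verify~\eqref{eq:room}.

\subsection{The slack of one label}
Define
\[
R_i=u_i-\frac1k-\mu\Bigl(\alpha_i-\frac12\Bigr).
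\]
Since $\mu/2=1-1/k$, condition~\eqref{eq:room} is equivalent to
\begin{equation}\label{eq:goal}
1-Q\ge\max\{0,-R_1,\dots,-R_k\}.
\end{equation}

\begin{lemma}[Slack bounds]\label{lem:slack}
For large $k$ and every $i$,
\[
R_i\ge-2\zeta-\tfrac12\lambda\dot\varphi-2\varphi\quad(t<\tau),\qquad
R_i\ge\frac{\pos{\delta_i}^2}{9\theta_i}-2\varphi\quad(t>\tau).
\]
\end{lemma}
\begin{proof}
Omit the index $i$. If $q\ge1/8$, then $R\ge1/8-O(1/k)\ge1/9$. This implies both bounds, because $\pos\delta^2\le\theta$. If $p\le-1/4$, then $\delta<0$ and $R\ge\mu/4-O(1/k)\ge0$, which also suffices.

In the remaining case, $u=q<1/8$ and $\alpha=\frac12+p-\xi+\varphi$. From $q=\theta L$ and $L\ge1/4$ we get $\theta<1/2$. Equation~\eqref{eq:rates} reads $(1+\lambda\theta)q=\theta\,\cL\alpha$. By the definition of $\cL$ and Lemma~\ref{lem:ramp},
\[
\theta\,\cL\tfrac12-\frac{1+\lambda\theta}{k}=\delta,\qquad
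\theta\,\cL p-\mu(1+\lambda\theta)p=-\beta+\mu\omega\beta\Bigl(1-\frac1{k\theta}\Bigr)-\frac{\lambda\omega\dot\beta}{k}.
\]
Since $1-1/(k\theta)=\delta/\theta$, this yields the identity
\begin{equation}\label{eq:identity}
(1+\lambda\theta)R=\underbrace{\delta-\beta+\frac{\mu\omega\beta\delta}{\theta}-\frac{\lambda\omega\dot\beta}{k}}_{D}
+\theta\,\cL(\varphi-\xi)-\mu(1+\lambda\theta)(\varphi-\xi).
\end{equation}
The terms involving $\xi$ equal
\[
\lambda\theta\dot\xi+\bigl[\mu(1+\lambda\theta)-2\theta(1+\lambda/k)\bigr]\xi.
\]
They are nonnegative because $\xi,\dot\xi\ge0$ and $\theta<1/2$. The terms involving $\varphi$ are at least $-\lambda\theta\dot\varphi-\mu(1+\lambda\theta)\varphi$. Consequently,
\[
R\ge\frac{D}{1+\lambda\theta}-\tfrac12\lambda\pos{\dot\varphi}-2\varphi.
\]

For $t>\tau$ we have $\beta=\delta$ and $\omega\ge1/4$. Then $D\ge\delta^2/(4\theta)$, which gives the second bound. For $t<\tau$ it suffices to show $D\ge-2\zeta$. There are two cases.
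\begin{itemize}
\item Suppose $\delta\le\beta^0$. Then $\dot\beta\le0$ and $\delta\le\beta\le\min\{\delta+\zeta,\theta/20\}$. The product $\beta\delta$ is negative only if $\delta<0<\beta$, and then $|\delta|\le\zeta$ and $\beta\delta/\theta\ge-\zeta/20$. Hence $D\ge-\zeta-\zeta/10$.
\item Suppose $\delta>\beta^0$. Then $\beta^0=\theta/20\le\beta\le\delta$ and $\dot\beta\le\delta/\tau$. Hence $D\ge\omega\delta\bigl(\mu/20-\lambda/(k\tau)\bigr)\ge0$.\qedhere
\end{itemize}
\end{proof}

\subsection{Paying for the cap}
\begin{proof}[Proof of Proposition~\ref{prop:schedule}]
By the choice of $\xi$, we have $\sum_i\theta_i\alpha_i=\frac12+\varphi$. Hence $\sum_i\theta_iu_i=1/k+\mu\varphi+\sum_i\theta_iR_i$. Summing $q_i=\theta_i(\cL\alpha_i-\lambda u_i)$ over $i$ gives
\begin{equation}\label{eq:total}
1-Q=\lambda\Bigl(\dot\varphi+\sum_i\theta_iR_i\Bigr)-(\kappa+\lambda-\lambda\mu)\varphi
\ge\lambda\Bigl(\dot\varphi+\sum_i\theta_iR_i\Bigr)-2\varphi.
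\end{equation}
We check~\eqref{eq:goal} on three intervals. On the first two, $\lambda=2/3+o(1)$.

\emph{For $0<t<\tau$,} we have $\dot\varphi=60\zeta$ and $\varphi\le60\tau\zeta$. Lemma~\ref{lem:slack} gives $R_i\ge-(22+o(1))\zeta\ge-23\zeta$. Then~\eqref{eq:total} gives $1-Q\ge(\frac23\cdot37-o(1))\zeta\ge23\zeta$.

\emph{For $\tau<t<\tau+\sqrt\tau$,} both $\varphi$ and $|\dot\varphi|$ are at most $60\sqrt\tau\,\zeta$, which is $o(1)\cdot\sigma$ by~\eqref{eq:zeta}. Lemma~\ref{lem:slack} gives $R_i\ge-2\varphi$ and $\sum_i\theta_iR_i\ge\sigma/9-2\varphi$. Hence $1-Q\ge(\frac2{27}-o(1))\sigma\ge2\varphi$.

\emph{For $t>\tau+\sqrt\tau$,} we have $\varphi=0$ and $R_i\ge0$ for every $i$. Thus $1-Q\ge0$.

All error terms are uniform in $\theta$, so a single constant $k_0$ suffices.
\end{proof}

\section{Algorithm, approximation, and query complexity}\label{sec:alg}
Fix $k\ge k_0$ and $0<\varepsilon<1/2$, and put
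\[
\eta=\frac\varepsilon3,\qquad \eta'=\frac{\eta}{n(n+1)},\qquad
J=\Bigl\lceil\frac{kn^2(n+1)^2}{\eta^2}\Bigr\rceil,\qquad
\delta_0=\frac1{200\ln(3d^2/\eta)},\qquad H=\Bigl\lceil\frac d{\delta_0}\Bigr\rceil.
\]
If $d=0$, set $H=0$; the parameter $\delta_0$ is then not needed.

\subsection{Prefix enumeration and learning}
For a feasible labeling $\y$, define a residual instance as follows. Contract $\supp(\y)$ in $\mathcal M$, delete loops, and subtract the costs of $\y$ from the budgets. Call a pair $(e,i)$ \emph{large} if its cost in some row exceeds $\delta_0$ times the residual budget. Let $\s^\circ$ be $\s$ with its large pairs removed, and put $f_{\y}(\s)=f(\y\sqcup\s^\circ)$. This function is nonnegative and orthant submodular. Give large pairs cost zero, discard rows with zero residual budget, and normalize the other budgets to one.

All costs are now at most $\delta_0$. If $\s$ is feasible for the residual instance, then $\y\sqcup\s^\circ$ is feasible for the original one, so $f_{\y}(\s)\le\OPT$. Let $P_{\y}$ be the set of $\bt\ge0$ that satisfy the residual knapsacks and for which $(|\bt_e|)_e$ lies in the residual matroid polytope.

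Let $M\le\OPT$ be the largest value of $f_{\y}$ on labelings with at most one selected element. By~\eqref{eq:orthant}, $0\le f_{\y}\le(n+1)M$. We may assume $M>0$, since otherwise $f_{\y}\equiv0$. Put $G=\sqrt{nk}\,(n+1)M$.

The vector $\W$ in~\eqref{eq:path}, formed for $f_{\y}$, has a simple unbiased estimator $\widehat\W$. For each pair $(e,i)$, sample $t$ with density proportional to $Ae^{-t}L_{e,i}$, and sample $X\sim\x(t)$. Multiply $\Delta_{e,i}f_{\y}(X-e)$ by the total mass $\int_0^TAe^{-t}L_{e,i}\,dt\le0.9$. This uses at most $2nk$ queries, and $\|\widehat\W\|_2\le G$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1}\enspace Enumerated Bellman ascent
\smallskip\hrule
\begin{enumerate}\itemsep0pt
\item For each feasible $\y$ with $|\supp(\y)|\le H$, record $\y$ as a candidate and run Steps 2--4.
\item Set $\bt^1=\zero$. For $j=1,\dots,J$, build the schedules for $\bt^j$ and sample $\widehat\W^j$. Let $\bt^{j+1}$ be the Euclidean projection of $\bt^j+\nu\widehat\W^j$ onto $(1-\eta')P_{\y}$, where $\nu=\sqrt{n/J}/G$.
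\item Choose $j\in[J]$ uniformly, and let $\x$ be the endpoint $\x(T)$ for $\bt^j$. Apply pipage rounding to $(|\x_e|)_e$. Independently give each selected $e$ label $i$ with probability $x_{e,i}/|\x_e|$. Call the result $\s$.
\item If $\s$ satisfies the residual knapsacks, record $\y\sqcup\s^\circ$ as a candidate.
\item Return the best candidate.
\end{enumerate}
\hrule\medskip

The factor $1-\eta'$ ensures $|\bt^j_e|<1$, so Proposition~\ref{prop:schedule} applies.

\subsection{The guarantee}
\begin{lemma}[Rounding loss]\label{lem:round}
Conditional on $\x$, we have $\E[f_{\y}(\s)\,\one\{\s\text{ is feasible}\}]\ge F_{\y}(\x)-\eta\OPT$, where $F_{\y}$ is the multilinear extension of $f_{\y}$.
\end{lemma}
\begin{proof}
Let $\bar f(S)$ be the expected value of $f_{\y}$ when $S$ is labeled as in Step 3. This is an average of nonnegative submodular functions, and its multilinear extension at $(|\x_e|)_e$ is $F_{\y}(\x)$. Lemma~\ref{lem:pipage} gives $\E f_{\y}(\s)\ge F_{\y}(\x)$. It remains to bound the contribution of infeasible outcomes when $d\ge1$.

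Let $C_j$ be the row-$j$ cost of $\s$, and put $b=1/(10\delta_0)\ge1$. Expanding the product and using Lemma~\ref{lem:pipage} shows that $\E\prod_{e\in\supp(\s)}(1+a_e)\le\prod_e(1+|\x_e|a_e)$ for all $a_e\ge0$. Since costs are at most $\delta_0$ and $\x\le0.9\,\b t^{\,j}$ for a feasible point of $P_{\y}$, the fractional cost of $\x$ in each row is at most $0.9$. Convexity of the exponential therefore gives
\[
\E e^{b(C_j-1)}\le\exp\Bigl(\frac{0.9(e^{0.1}-1)-0.1}{\delta_0}\Bigr)\le e^{-1/(200\delta_0)}=\frac{\eta}{3d^2}.
\]
Split $\s$ greedily into pieces, closing a piece once its cost reaches $1/2$ in some row. Every piece is feasible, and there are at most $1+2\sum_jC_j$ pieces. A nonnegative submodular function is subadditive. Hence, on the event $\max_jC_j>1$,
\[
f_{\y}(\s)\le3d\,(\max_jC_j)\OPT\le3d\sum_je^{b(C_j-1)}\OPT.
\]
The expectation of the right side is at most $\eta\OPT$.
\end{proof}

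\begin{theorem}[Main result]\label{thm:main}
Let $k\ge k_0$, $d\ge0$, and $0<\varepsilon<1/2$. For every nonnegative orthant-submodular $f$, every support matroid, and any $d$ knapsacks with nonnegative label-dependent costs, Algorithm 1 always returns a feasible labeling. Its expected value is at least $(\gamma_k-\varepsilon)\OPT$. It uses
\[
O\bigl(n^5k^2\varepsilon^{-2}(nk+1)^H\bigr)
\]
value queries, where $H=O(d\log(2d/\varepsilon))$ for $d\ge1$ and $H=0$ for $d=0$. For $2\le k<k_0$, the same statements hold with $k_0$ in place of $k$.
\end{theorem}
\begin{proof}
Every recorded candidate is feasible. There are at most $(nk+1)^H$ prefixes, and each uses $O(nkJ)$ queries.

Fix an optimum. If it selects at most $H$ elements, it is itself a candidate. Otherwise order its pairs greedily by marginal gain, let $\y$ consist of the first $H$, and let $\opt$ consist of the rest. If $d\ge1$, then~\eqref{eq:orthant} shows that each pair of $\opt$ has marginal at most $(f(\y)-f(\zero))/H\le f(\y)/H$ at $\y$. At most $d/\delta_0\le H$ pairs of $\opt$ are large, so removing them loses at most $f(\y)$. If $d=0$, no pair is large. In both cases,
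\begin{equation}\label{eq:prefix}
f_{\y}(\opt)+f_{\y}(\zero)\ge\OPT.
\end{equation}

Put $\bt^*=(1-\eta')\one_{\opt}\in(1-\eta')P_{\y}$. We use the standard analysis of online gradient ascent~\cite{zinkevich}. Projection is nonexpansive, so
\[
\|\bt^{j+1}-\bt^*\|^2\le\|\bt^j-\bt^*\|^2-2\nu\langle\widehat\W^j,\bt^*-\bt^j\rangle+\nu^2G^2.
\]
Sum over $j$, use $\|\bt^*\|^2\le n$, and take expectations. Since $\widehat\W^j$ is unbiased given $\bt^j$,
\[
\frac1J\sum_j\E\langle\W^j,\bt^*-\bt^j\rangle\le G\sqrt{n/J}\le\eta M.
\]
Also $\langle\W^j,\one_{\opt}-\bt^*\rangle\le\eta'n(n+1)M=\eta M$. Proposition~\ref{prop:comparison} and~\eqref{eq:prefix} now give $\E F_{\y}(\x)\ge(\gamma_k-2\eta)\OPT$. Lemma~\ref{lem:round} loses a further $\eta\OPT$, and $3\eta=\varepsilon$.

For $k<k_0$, add $k_0-k$ labels that cost nothing and that $f$ treats as label zero. This preserves~\eqref{eq:orthant} and $\OPT$. Erase these labels from the output.
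\end{proof}

Like the bound in~\cite{cgjy}, this is a bound on value queries. The remaining operations are one-variable computations for the schedules, projections onto a polytope with an efficient separation oracle, and pipage rounding. We do not analyze their bit complexity.

\section{A matching oracle bound}\label{sec:hard}
In this section $k\ge2$ is arbitrary. The hard function is built from a kernel in two variables: the fractions $x$ and $y$ of correctly and incorrectly labeled elements. On the triangle $\{x,y\ge0,\ x+y\le1\}$, put
\[
r=1-x-y,\qquad a=x-\frac y{k-1},\qquad s=r+a=1-\frac{ky}{k-1}.
\]
Thus $r$ is the empty mass, and $a$ measures the excess of correct labels over random guessing. Let
\[
h(s)=\frac{s-s^m}{m-1},\qquad g(s)=-h'(s)=\frac{ms^{m-1}-1}{m-1},\qquad U(z)=\frac{1+(m-2)z^{m-1}}{m-1}.
\]
On $[0,1]$, the function $h$ is nonnegative and has maximum $\gamma_k$, attained at $s^{m-1}=1/m$. Define
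\begin{equation}\label{eq:kernel}
\Gamma(x,y)=\begin{cases}
h(r),& a\le0,\\
h(s)+a\,g(s),&0\le a\le r,\\
r\,U(z),\quad z=\dfrac{2kx-2}{k-2},& a\ge r\text{ and }x<1/2,\\
x+y-4xy,& x\ge1/2.
\end{cases}
\end{equation}
The third region is empty when $k=2$. The line $a=r$, on which held mass equals empty mass, is the path of the comparison point of Section~\ref{sec:core} for the uniform estimate.

\begin{lemma}[The kernel]\label{lem:kernel}
On the triangle, $\Gamma$ is nonnegative and continuously differentiable. Each of its partial derivatives is nonincreasing in both variables.
\end{lemma}
Appendix~\ref{app:kernel} gives the verification.

\begin{theorem}[Oracle bound]\label{thm:hard}
Let $k\ge2$ and $0<\varepsilon<1/2$. Suppose a randomized algorithm has ratio $\gamma_k+\varepsilon$ for unconstrained maximization of all nonnegative orthant-submodular functions on $(k+1)^V$. Then its worst-case number of value queries is at least
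\[
\frac\varepsilon2\exp\Bigl(\frac{\varepsilon^2n}{8k^2}\Bigr)-1.
\]
\end{theorem}
\begin{proof}
Put $\eta=\varepsilon/4$, and draw a hidden labeling $\opt\in[k]^V$ uniformly. For a labeling $\s$, let $xn$ and $yn$ count the selected elements on which $\s$ agrees and disagrees with $\opt$, respectively. Define
\[
f_{\opt}(\s)=\Gamma\bigl((1-\eta)x,\ (1-\eta)y+\eta\bigr).
\]
Extending $\s$ can only increase $x$ and $y$. A given pair $(e,i)$ always increases the same one of them, by the same amount. Lemma~\ref{lem:kernel} therefore shows that $f_{\opt}$ is nonnegative and orthant submodular. By symmetry, $\OPT$ does not depend on $\opt$, and
\[
\OPT\ge\Gamma(1-\eta,\eta)=(1-2\eta)^2.
\]

Call $\s$ \emph{typical} if $x-(x+y)/k\le\eta/k$. At the shifted point we then have $a\le0$, so $f_{\opt}(\s)$ equals
\[
f_0(\s):=h\bigl((1-\eta)(1-|\supp(\s)|/n)\bigr)\le\gamma_k.
\]
The function $f_0$ does not depend on $\opt$. It is a valid instance, because $h$ is concave and nonnegative. By Hoeffding's inequality, a fixed $\s$ is atypical with probability at most $e^{-2\eta^2n/k^2}$.

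Fix the random bits of an algorithm that makes at most $N$ queries, and run it on $f_0$. Its queries and its output do not depend on $\opt$. If all of them are typical, then its run on $f_{\opt}$ is identical and returns value at most $\gamma_k$. Averaging over $\opt$ and the random bits gives
\[
\gamma_k+\varepsilon\le\frac{\gamma_k}{(1-2\eta)^2}+(N+1)e^{-2\eta^2n/k^2}.
\]
Since $(1-2\eta)^{-2}\le1+8\eta$ and $\gamma_k\le1/4$, the first term on the right is at most $\gamma_k+\varepsilon/2$. The claim follows.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:hard} together prove Theorem~\ref{thm:informal}.

\section{Conclusion}
For every sufficiently large $k$, diminishing returns and nonnegativity alone give the ratio $\gamma_k$ and no more. A matroid and a fixed number of label-dependent knapsacks do not change this threshold. Nonnegativity forces the comparison point to leave room, and the schedules distribute that room among the labels without loss.

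Apart from the mild conditions $k\ge8$ and~\eqref{eq:ranges}, the size of $k$ matters only in Proposition~\ref{prop:schedule}. It would be interesting to find the smallest $k$ for which schedules always exist, and to determine the threshold below it. In particular, we do not know whether $\gamma_2=1/4$ is attainable. Another question is whether a combinatorial rule in the style of~\cite{cgjy} can replace the learned estimate.

\appendix
\section{The ramp}\label{app:ramp}
We prove Lemma~\ref{lem:ramp}. Put $C(t)=(2k-4)(1+\lambda/k)$. By~\eqref{eq:ranges}, $2k-4\le C\le2k$ and $-8\le\dot C\le0$. On $[0,T)$, where $\lambda>0$, let $\omega$ solve
\[
\lambda\dot\omega=k-C\omega,\qquad\omega(0)=0.
\]
Since $\mu k=2k-2$, this equation is equivalent to the stated formula for $\cL\omega$.

The function $k/C$ is nondecreasing, so $0\le\omega\le k/C\le1$ and $\dot\omega\ge0$. Then $\dot\omega\ge\lambda\dot\omega\ge k-2k\omega$, which gives $\omega\ge\frac12(1-e^{-2kt})$.

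Differentiating the equation and using $k\ge8$,
\[
\lambda\ddot\omega=-(C+\dot\lambda)\dot\omega-\dot C\omega\le-k(\dot\omega-8/k).
\]
As $\lambda\le1$, the quantity $\pos{\dot\omega-8/k}$ decays at least as fast as $e^{-kt}$. Initially $\dot\omega(0)=k(m-1)/2\le3k/2$. This proves the upper bound on $\dot\omega$, and $\omega$ extends to a Lipschitz function on $[0,T]$.

\section{Verification of the kernel}\label{app:kernel}
We prove Lemma~\ref{lem:kernel}. The computation uses
\[
\frac k{k-1}=\frac4m,\qquad g'(s)=ms^{m-2},\qquad \frac{d}{dx}U(z)=4z^{m-2},\qquad
z-2r=\frac{2(k-1)}{k-2}(a-r).
\]
The last two identities concern only $k\ge3$. In the interiors of the four regions of~\eqref{eq:kernel}, the derivatives are as follows.
\begin{center}\small
\begin{tabular}{@{}lllll@{}}
\toprule
& $a\le0$ & $0\le a\le r$ & $a\ge r,\ x<1/2$ & $x\ge1/2$\\
\midrule
$\Gamma_x$ & $g(r)$ & $g(s)$ & $4rz^{m-2}-U(z)$ & $1-4y$\\
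$\Gamma_y$ & $g(r)$ & $g(s)-4as^{m-2}$ & $-U(z)$ & $1-4x$\\
$\Gamma_{xx}$ & $-mr^{m-2}$ & $0$ & $-8z^{m-3}(z-2r)$ & $0$\\
$\Gamma_{xy}$ & $-mr^{m-2}$ & $-4s^{m-2}$ & $-4z^{m-2}$ & $-4$\\
$\Gamma_{yy}$ & $-mr^{m-2}$ & $-4\frac{k-2}{k-1}s^{m-3}(r-a)$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
All second derivatives are nonpositive, since $z\ge2r\ge0$ in the third region.

Values and gradients agree on the interfaces.
\begin{itemize}
\item On $a=0$ we have $s=r$, and the first two columns coincide.
\item On $a=r$ we have $z=s=2a$. The identities $h(s)+\frac s2g(s)=\frac s2U(s)$ and $g(s)+U(s)=2s^{m-1}$ match the second and third columns.
\item On $x=1/2$ we have $z=1$, $U(1)=1$, and $r=\frac12-y$. Both adjacent formulas give the value $\frac12-y$ and the gradient $(1-4y,-1)$.
\end{itemize}
For $k=2$, the second formula in~\eqref{eq:kernel} already equals $x+y-4xy$.

Thus $\Gamma$ is continuously differentiable. Along each axis-parallel segment, its partial derivatives are continuous and piecewise nonincreasing, and hence nonincreasing.

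Nonnegativity is immediate in the first and third regions. In the fourth, $x+y\ge(x+y)^2\ge4xy$. In the second region, for fixed $s$, the function $\Gamma$ is affine in $a\in[0,s/2]$, and its endpoint values $h(s)$ and $\frac s2U(s)$ are nonnegative.

\begingroup\small\raggedright
\endgroup
\end{document}
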